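# Accuracy vs. Number of Probes in Noisy-AND Diagnosis with Fixed Priors and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Rish, Brodie and Ma bounded the error of most probable explanation (MPE) diagnosis in a two-layer Bayesian network with $n$ nodes and $m$ probes. Their bound becomes vacuous once the probe rate $k=m/n$ exceeds a constant. We replace it by matching upper and lower bounds for noisy-AND probes. We assume that nodes fail independently with a fixed probability, that the noise is fixed and can corrupt both outcomes, and that probes are arbitrary node sets chosen in advance. For all $m\le n^{4/3}$, the best probability of a completely correct diagnosis is then
$$\exp\left(-\Theta\left(\frac{n\,e^{-\Gamma k}}{\sqrt{1+k}}\right)\right),$$
where $\Gamma$ is explicit. Any fixed error probability therefore takes $(n/\Gamma)(\ln n-\frac12\ln\ln n)+O(n)$ probes. To our knowledge, only the leading term was known before, and only without link noise. An explicit probe set and a linear-time local algorithm attain the bound. We also obtain the exponent $\Gamma$ for one-sided noise, and an error bound for arbitrary noisy probes with a bounded number of parents.

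## Introduction

Diagnosis is the task of inferring the hidden states of a system from unreliable tests. In a computer network the hidden states are node faults, and the tests are *probes* sent through chosen nodes. Probes are costly, so one wants to know how much accuracy a given number of them can buy.

Rish, Brodie and Ma (2002) studied this question for MPE diagnosis. Their main result (Lemma 1 of that paper) is
$$1-Err_{MPE}\le p_{\max}^{\,n}(\alpha_0+\alpha_1)^m .\tag{1}$$
Here $p_{\max}$ is the largest prior probability of a node state, and $\alpha_t$ is the largest conditional probability of the outcome $t$. They specialized (1) to noisy-AND probes and asked for tighter bounds. Inequality (1) leaves open whether a constant rate $k=m/n$ permits error-free diagnosis as $n\to\infty$.

The strongest later answer that we know comes from group testing. Hintze et al. (2025) consider a deterministic AND followed by a noisy binary channel. They find a constant $c$ such that exact diagnosis has a threshold at $(c+o(1))\,n\ln n$ probes. Their model has no link noise, and their theorems do not give the order of the error probability on either side of the threshold.

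This paper determines the logarithm of the optimal success probability up to a constant factor, for fixed priors and noise levels. We (1) prove a bound for every set of noisy-AND probes with two-sided noise and every $m$ (Theorem 6); (2) match it for $m\le n^{4/3}$ by local inference (Theorem 7); (3) deduce the required number of probes to within $O(n)$, and the order of the smallest fraction of misdiagnosed nodes (Corollary 8); and (4) treat arbitrary conditional distributions with a bounded number of parents, and one-sided noise (Propositions 9 and 10). In particular, at every constant probe rate, the probability of a correct diagnosis from such probes is exponentially small in $n$.

The next section fixes the model. The two sections after it contain the lower bound on the error and the matching construction. We then vary the noise model, and close with a discussion of related work.

## Background and problem statement

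The node states $\mathbf X=(X_1,\dots,X_n)$ are independent. Each node is *faulty* ($X_i=0$) with probability $p\in(0,1)$, and *healthy* ($X_i=1$) otherwise. A probe $a$ is a nonempty set of nodes, of *length* $r_a\le\bar r$. The cap $\bar r$ is a fixed positive integer or $\infty$. Probes are chosen in advance and may be repeated.

The outcomes $\mathbf T=(T_a)$ are independent given $\mathbf X$. A probe containing $j$ faulty nodes succeeds ($T_a=1$) with probability
$$w_j=f+(1-l-f)\,q^{\,j},\tag{2}$$
where $0\le q<1$, $l,f\ge0$, $l+f<1$ and $0^0=1$. The case $f=0$ is the noisy-AND model of Rish, Brodie and Ma, with leak probability $l$ and link probability $q$. The case $q=0$ with $l,f>0$ is the model of Hintze et al.

Equivalently, each link between a probe and one of its nodes is independently *active* with probability $1-q$. A faulty node with an active link *blocks* the probe. A blocked probe succeeds with probability $f$, and an unblocked one with probability $1-l$.

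The MPE maximizes $P(\mathbf x\mid\mathbf T)$, and $Err_{MPE}$ is the probability that it differs from $\mathbf X$. No estimator has a smaller error, and the error does not depend on how ties are broken. Let $Err^*(n,m)$ be its minimum over all sets of at most $m$ probes, and put
$$\Phi(n,m)=-\ln\bigl(1-Err^*(n,m)\bigr).$$

**Assumptions.** Until the section on other noise models, the noise is *two-sided*: $l>0$ and $q+f>0$. Then $w_{j+1}/w_j\in[q+(1-q)f,\,1]$ and $(1-w_{j+1})/(1-w_j)\in[1,\,1/l]$. So the logarithms of both ratios are bounded in absolute value by a constant $L\ge1$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the model parameters, as do the constants implied by $\asymp$, $O(\cdot)$ and "large $k$".

**The exponent.** For $0<s<1$ and $J\sim\mathrm{Bin}(r-1,p)$, define
$$b_j(s)=1-w_j^{1-s}w_{j+1}^{s}-(1-w_j)^{1-s}(1-w_{j+1})^{s},$$
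$$\beta_r=\sup_{s}\,-\ln\bigl(1-\mathbb E\,b_J(s)\bigr),\qquad \Gamma=\max_{r\le\bar r}\ r\beta_r .\tag{3}$$

We have $w_{j+1}=qw_j+(1-q)f$, and $(x,y)\mapsto x^{1-s}y^s$ is concave. This gives the first inequality below, and convexity gives the second:
$$0\le b_{j+1}(s)\le q\,b_j(s),\qquad -\ln(1-\theta x)\le-\theta\ln(1-x)\quad(0\le\theta\le1,\ 0\le x<1).\tag{4}$$
Put $\gamma=1-p+pq$, so that $q<\gamma<1$. Since $\mathbb E q^J=\gamma^{r-1}$, we get $\beta_r\le\gamma^{r-1}\beta_1$. Hence the maximum in (3) is attained, and $0<\Gamma<\infty$.

We write
$$g(x)=\frac{e^{-x}}{\sqrt{1+x}} .$$
This function is convex and decreasing, and $e^{-3y/2}g(x)\le g(x+y)\le e^{-y}g(x)$ for $x,y\ge0$.

We also use the inequality of Finner (1992). If $F_1,\dots,F_n$ are nonnegative functions of independent variables, and each variable enters at most $D$ of them, where $D\ge 1$, then
$$\mathbb E\prod_iF_i\le\prod_i\bigl(\mathbb E F_i^D\bigr)^{1/D}.\tag{5}$$

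## Limits on diagnostic accuracy

We first bound the error at one node when all other states are known. We then combine these local errors, assuming that probe lengths and node degrees are polynomial in $k$. Finally we remove that assumption. Each step loses only a constant factor in $\Phi$.

### Testing a single bit

Consider a bit whose two prior probabilities are at least $\min(p,1-p)$. It is seen through finitely many conditionally independent, finite-valued observations. Each has a log-likelihood ratio of absolute value at most $L$. Let $P_0,P_1$ be the two joint laws, and put
$$\Lambda=\ln(P_1/P_0),\qquad \psi(s)=\ln\mathbb E_0e^{s\Lambda},\qquad I=-\min_{0\le s\le1}\psi(s).$$
The number $I$ is the *Chernoff information*. The error estimates in (a) and (b) below are of a known type (Bahadur & Ranga Rao 1960; Zhou & Li 2019). We prove them in the uniform form that we need.

**Lemma 1.**

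*(a) The Bayes error and the conditional entropy of the bit are both $\asymp g(I)$.*

*(b) For $y\ge0$, $P_0(\Lambda\ge-y)+P_1(\Lambda\le y)\le Ce^yg(I)$.*

*(c) Split the observations into two groups, the first having Chernoff information $I_1$. Let $\xi$ be the conditional error probability of a Bayes test, given the bit and the second group. Then $\mathbb E\xi^2\le Ce^{-I-cI_1}$.*

**Proof.** Let $P_s=e^{s\Lambda-\psi(s)}P_0$. This is a product law, and each factor has density in $[e^{-2L},e^{2L}]$ relative to the corresponding factor of $P_0$. Thus $\psi''(s)=\mathrm{Var}_s\Lambda\asymp\psi''(0)$ on $[0,1]$. Since $\psi(0)=\psi(1)=0$, we get $-\psi(s)\asymp\psi''(0)\,s(1-s)$. It follows that $\psi''\asymp I$ and that $\psi$ has a minimizer $s\in[c,1-c]$. Fix this $s$. Then
$$P_0=e^{-I-s\Lambda}P_s,\qquad P_1=e^{-I+(1-s)\Lambda}P_s,$$
and under $P_s$ the variable $\Lambda$ has mean $0$ and variance $\sigma^2\asymp I$.

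By the Berry–Esseen theorem, its distribution function is within $2L/\sigma$ of the normal one with the same mean and variance. With $L'=80L$, this gives
$$\sup_yP_s(y\le\Lambda\le y+1)\le\frac{C}{1+\sigma},\qquad P_s\bigl(|\Lambda-\mathbb E_s\Lambda|\le L'\bigr)\ge\frac{c}{1+\sigma}.\tag{6}$$
For the second estimate, use Chebyshev's inequality if $\sigma\le L'/2$. Otherwise the normal mass of the interval is at least $L'/(10\sigma)=8L/\sigma$, twice the possible approximation error.

The Bayes error is at least $ce^{-I}\,\mathbb E_s\min(e^{-s\Lambda},e^{(1-s)\Lambda})\ge cg(I)$, and it is at most the conditional entropy. With priors $\pi_0,\pi_1$, that entropy is
$$e^{-I}\,\mathbb E_s\Bigl[\pi_0e^{-s\Lambda}\ln\bigl(1+\tfrac{\pi_1}{\pi_0}e^{\Lambda}\bigr)+\pi_1e^{(1-s)\Lambda}\ln\bigl(1+\tfrac{\pi_0}{\pi_1}e^{-\Lambda}\bigr)\Bigr]\le Ce^{-I}\,\mathbb E_se^{-c|\Lambda|}.$$
Summing over unit intervals and using (6) proves (a). The same summation proves (b).

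For (c), write $\Lambda=\Lambda_1+\Lambda_2$ and $\psi=\psi_1+\psi_2$ according to the groups. Under $P_0$, an error requires $\Lambda\ge-C$. Markov's inequality gives $\xi\le Ce^{\psi_1(s/2)+s\Lambda_2/2}$, so
$$\mathbb E_0\xi^2\le Ce^{2\psi_1(s/2)+\psi_2(s)}.$$
Moreover $\psi_1(s)-2\psi_1(s/2)\ge(s^2/4)\min_{[0,1]}\psi_1''\ge cI_1$. This proves the bound under $P_0$. The argument under $P_1$ is symmetric. ∎

### The error at one node

Fix a node $i$. Its *companions* are the other nodes on its probes. For $a\ni i$, let $J_a$ be the number of faulty nodes in $a\setminus\{i\}$, and let $\mathbf J=(J_a)_{a\ni i}$.

The *local test* at $i$ is given $\mathbf T$ and all other states $\mathbf X_{-i}$. It outputs the more probable value of $X_i$, choosing "healthy" in a tie. Let $B_i$ be the event that it errs. If MPE ties are broken in favor of fewer faults, a correct MPE implies that no $B_i$ occurs. Therefore
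$$1-Err_{MPE}\le P\Bigl(\bigcap_iB_i^c\Bigr).\tag{7}$$

For a fixed value of $\mathbf X_{-i}$, the conditional entropy of $X_i$ given $\mathbf T$ depends only on $\mathbf J$. Call it $h(\mathbf J)$. Define the node's share of the probes by
$$\kappa_i=\sum_{a\ni i}\frac1{r_a},\qquad\text{so that}\qquad\sum_i\kappa_i\le m .$$

Overlapping probes make the $J_a$ dependent. The next lemma rests on the fact that this dependence can only increase the entropy. For an assignment $\mathbf x_W$ to a set of nodes $W\not\ni i$, put
$$\beta(a\mid\mathbf x_W)=\sup_s\,-\ln\bigl(1-\mathbb E[b_{J_a}(s)\mid\mathbf x_W]\bigr).$$

**Lemma 2.** *For every probe set, every $W\not\ni i$ and every $\mathbf x_W$,*
$$\mathbb E[h(\mathbf J)\mid\mathbf x_W]\ge c\,g\Bigl(\sum_{a\ni i}\beta(a\mid\mathbf x_W)\Bigr).$$

**Proof.** Given $X_i$, run independent Markov chains $Y_a^0,Y_a^1,\dots$, one for each $a\ni i$. Start from Bernoulli$(w_0)$ if $i$ is healthy, and from Bernoulli$(w_1)$ otherwise. A step keeps the current value with probability $q$, and otherwise replaces it by a fresh Bernoulli$(f)$ variable. By (2), $h(\mathbf j)=H(X_i\mid(Y_a^{j_a})_{a\ni i})$.

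Let $Y'$ collect the observations other than the $a$-th, and let $\mathbf e_a$ be the $a$-th unit vector. By the symmetry of conditional mutual information,
$$h(\mathbf j+\mathbf e_a)-h(\mathbf j)=H(Y_a^{j_a}\mid Y_a^{j_a+1},Y')-H(Y_a^{j_a}\mid Y_a^{j_a+1},X_i).$$
Raising the other coordinates of $\mathbf j$ passes $Y'$ through an independent channel. So this increment is nondecreasing in those coordinates.

Suppose a companion $v\notin W$ lies on several probes through $i$. In one of them, replace $v$ by an independent copy. Fix all other states. Let $\phi(y,y')$ be the value of $h$ when $v$ and its copy have fault indicators $y$ and $y'$. The replacement lowers the expectation of $h$ by
$$p(1-p)\bigl[\phi(1,1)-\phi(1,0)-\phi(0,1)+\phi(0,0)\bigr]\ge0 .$$

After finitely many replacements, the counts $\tilde J_a$ are independent, and each has the law of $J_a$ given $\mathbf x_W$. Then $\mathbb Eh(\tilde{\mathbf J})$ is the entropy of $X_i$ given the conditionally independent observations $(\tilde J_a,Y_a^{\tilde J_a})$. Their Chernoff information is at most $\sum_a\beta(a\mid\mathbf x_W)$. Apply Lemma 1(a). ∎

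We will use three bounds on the summands:
$$\beta(a\mid\mathbf x_W)=\beta_{r_a}\le\Gamma/r_a\qquad\text{if }a\cap W=\emptyset;\tag{8}$$
$$\beta(a\mid\mathbf x_W)\le\beta_1\gamma^{\,r_a-1-|a\cap W|}\qquad\text{always};\tag{9}$$
$$\beta(a\mid\mathbf x_W)\le(q/\gamma)\,\beta_{r_a}\qquad\text{if }a\cap W\ne\emptyset\text{ and all of }W\text{ is faulty}.\tag{10}$$
The first is the definition, and the second follows from (4). For the third, let $J\sim\mathrm{Bin}(r_a-1,p)$ and $J'\sim\mathrm{Bin}(r_a-2,p)$. By (4), $\mathbb E[b_{J_a}\mid\mathbf x_W]\le\mathbb Eb_{J'+1}$ and
$$q\,\mathbb Eb_J=(1-p)q\,\mathbb Eb_{J'}+pq\,\mathbb Eb_{J'+1}\ge\gamma\,\mathbb Eb_{J'+1}.$$
The second part of (4) now gives (10).

### Combining the local errors

Call a probe set *$k$-tame* if it has at most $kn$ probes, every probe has length at most $k^2$, and every node lies on at most $k^4$ probes.

Fix an integer $r_0\ge1$ with $r\beta_r\le\Gamma/2$ for all $r>r_0$. A probe is *short* if its length is at most $r_0$. Let $\mathcal F$ consist of $\mathbf X$ and the outcomes of the probes that are not short. Put
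$$D=k^6,\qquad \xi_i=P(B_i\mid\mathcal F),\qquad\eta_i=\mathbb E\min(\xi_i,1/D).$$

**Lemma 3.** *For $k\ge1$ and a $k$-tame probe set, $1-Err_{MPE}\le\exp\bigl(-\sum_i\eta_i/(2r_0)\bigr)$.*

**Proof.** Given $\mathcal F$, the short outcomes are independent, and each enters at most $r_0$ local tests. By (5),
$$P\Bigl(\bigcap_iB_i^c\Bigm|\mathcal F\Bigr)\le\prod_i(1-\xi_i)^{1/r_0}\le\prod_ie^{-\xi_i/r_0}.$$

Generate each outcome from the states on its probe and an independent uniform variable. Each state, and each uniform variable, enters at most $D$ of the $\xi_i$. Apply (5) again, and use $e^{-x/r_0}\le1-\min(x,1)/(2r_0)$ for $x\ge0$:
$$\mathbb E\prod_ie^{-\xi_i/r_0}\le\prod_i\bigl(\mathbb Ee^{-D\xi_i/r_0}\bigr)^{1/D}\le\prod_i\Bigl(1-\frac{D\eta_i}{2r_0}\Bigr)^{1/D}.$$
Together with (7), this proves the lemma. ∎

The truncation at $1/D$ could cost a polynomial factor in $k$. We show that at each node it either costs only a constant factor, or is outweighed by an exponentially larger error.

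**Lemma 4.** *Let $k$ be large and the probe set $k$-tame. If $\kappa_i\le k+1$, then*
$$\eta_i\ge c\,(k+1-\kappa_i)\,g(\Gamma k).$$

**Proof.** Call a short probe $a\ni i$ *clean* if $J_a=0$, and let $N$ count the clean probes. Condition on $\mathbf X_{-i}$, and apply Lemma 1 to the probes through $i$, with the short ones as the first group. Here $I\le\beta_1k^4$ and $I_1\ge\beta_1N$.

Part (a) gives $\mathbb E[\xi_i\mid\mathbf X_{-i}]\asymp h(\mathbf J)\asymp g(I)$. If $N\ge k^{1/4}$ and $k$ is large, part (c) gives
$$D\,\mathbb E[\xi_i^2\mid\mathbf X_{-i}]\le\tfrac12\,\mathbb E[\xi_i\mid\mathbf X_{-i}].$$
Since $\min(\xi,1/D)\ge\max(\xi-D\xi^2,\ \xi/D)$ on $[0,1]$, we obtain
$$\eta_i\ge c\,\mathbb E\Bigl[h(\mathbf J)\bigl(\mathbf 1\{N\ge k^{1/4}\}+k^{-6}\bigr)\Bigr].\tag{11}$$

Set
$$\theta=\max(1/2,\ q/\gamma)<1,\qquad\Delta=\frac{2\ln(1/p)}{(1-\theta)\Gamma}.$$
Give a companion $v$ the weight $\sum_{a\ni i,v}r_a^{-2}$. The weights add up to at most $\kappa_i$. Call $v$ *heavy* if its weight exceeds $\Delta$. Let $\mathcal A$ be the collection of short probes through $i$ that contain no heavy companion.

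*Case 1: $|\mathcal A|\ge\sqrt k$.* Draw 24 probes from $\mathcal A$, uniformly and with replacement. Given $\mathbf X$, the probability that all of them are clean is at most
$$\min\bigl(1,(N/\sqrt k)^{24}\bigr)\le\mathbf 1\{N\ge k^{1/4}\}+k^{-6}.$$
So (11) gives $\eta_i\ge c\,\mathbb E[h(\mathbf J)\mathbf 1\{\text{all 24 are clean}\}]$.

Fix the draw, and let $W$ be the set of companions on the drawn probes. Then $|W|\le24r_0$. The drawn probes are all clean exactly when $W$ is entirely healthy, which has probability at least $(1-p)^{24r_0}$.

By (9), a probe $a\ni i$ meeting $W$ has $\beta(a\mid\mathbf x_W)\le Cr_a^{-2}$. No node of $W$ is heavy, so these probes contribute at most $C|W|\Delta=O(1)$ in total. By (8), the others contribute at most $\Gamma\kappa_i$. Lemma 2, averaged over the draw, gives
$$\eta_i\ge c\,g(\Gamma\kappa_i+C)\ge c\,e^{\Gamma(k+1-\kappa_i)}g(\Gamma k),$$
which implies the claim.

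*Case 2: $|\mathcal A|<\sqrt k$.* Let $W$ be the set of heavy companions. Since $|W|\le(k+1)/\Delta$, they are all faulty with probability at least $e^{-(1-\theta)\Gamma(k+1)/2}$. Let $\mathbf x_W$ be this assignment.

Every probe $a\ni i$ outside $\mathcal A$ has $\beta(a\mid\mathbf x_W)\le\theta\Gamma/r_a$. If it meets $W$, this follows from (10). Otherwise it is not short, and the bound follows from (8) and the choice of $r_0$. Each probe in $\mathcal A$ contributes at most $\beta_1$. By (11) and Lemma 2,
$$\eta_i\ge c\,k^{-6}e^{-(1-\theta)\Gamma(k+1)/2}\,g\bigl(\theta\Gamma(k+1)+\beta_1\sqrt k\bigr)\ge e^{-(1+\theta)\Gamma k/2-C\sqrt k}.$$
For large $k$ this exceeds $(k+1)g(\Gamma k)$. ∎

Since $\sum_i\kappa_i\le kn$, we have $\sum_i\max(0,k+1-\kappa_i)\ge n$. Lemmas 3 and 4 therefore show that, for large $k$ and every $k$-tame probe set,
$$1-Err_{MPE}\le\exp\bigl(-c\,n\,g(\Gamma k)\bigr).\tag{12}$$

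### Arbitrary probe sets

Long probes cannot simply be discarded. They are rarely informative, but that event can be far more likely than the exponentially small success probability we are bounding. Instead we disclose a few adaptively chosen nodes.

**Lemma 5.** *Let $k$ be large, let $n>k^2$, and take any set of at most $kn$ probes. There is side information such that, with probability at least $1-e^{-cn/k}$, the conditional problem of diagnosing the undisclosed nodes is an instance of the same model, with at least $n/2$ nodes and a $(k+3)$-tame probe set.*

**Proof.** To *open* a node is to disclose its state and which of its links are active. A probe is *live* if no opened node blocks it. It is *long* if it is live and has more than $k^2$ unopened nodes.

While long probes remain, open an unopened node that lies on the largest number of them. Stop after at most $\tau=\lfloor n/k\rfloor$ steps.

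If there are $M\ge1$ long probes, the chosen node lies on at least $\max(1,Mk^2/n)$ of them. Given the past, it blocks an expected fraction $\pi=p(1-q)$ of these. So with conditional probability at least $\pi/2$, it blocks at least a fraction $\pi/2$. Call such a step *productive*.

The number $M$ never increases. A productive step reduces it to at most
$$\min\Bigl(M-1,\ \bigl(1-\tfrac{\pi k^2}{2n}\bigr)M\Bigr).$$
Initially $M\le kn$. After $\lceil6n\ln k/(\pi k^2)\rceil$ productive steps we have $M\le n/k^2$, and at most $n/k^2$ further productive steps give $M=0$. For large $k$, the total is less than $\pi\tau/4$. Hence long probes remain at the end with probability at most
$$P\bigl(\mathrm{Bin}(\tau,\pi/2)\le\pi\tau/4\bigr)\le e^{-\pi\tau/16}.$$

Suppose none remains. Live probes then have at most $k^3n$ links to unopened nodes. So at most $n/k$ unopened nodes lie on more than $k^4$ live probes. Open these as well. This leaves $n'\ge(1-2/k)n$ unopened nodes, and $kn\le(k+3)n'$ for $k\ge6$.

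Every choice depended only on disclosed variables. Given the whole record, the unopened states and their links therefore keep their original product law. Blocked probes and fully opened probes carry no information about them. The other probes, restricted to the unopened nodes, obey (2) and form a $(k+3)$-tame set. ∎

We can now state the main bound.

**Theorem 6.** *Under two-sided noise, for all $n\ge1$ and $m\ge0$, with $k=m/n$,*
$$\Phi(n,m)\ge c\,\frac{n\,e^{-\Gamma k}}{\sqrt{1+k}} .$$

**Proof.** It suffices to prove $\Phi\ge cng(\Gamma k)$ for sets of at most $kn$ probes, with $k$ a large real number. Smaller $k$ then follow by monotonicity, after decreasing $c$.

If $n\le k^2$, every such set is $k$-tame, and (12) applies. Otherwise, Lemma 5 and (12) give
$$1-Err_{MPE}\le e^{-x}+e^{-y}(1-e^{-x}),\qquad x=c\,n\,g(\Gamma k),\quad y=c'n/k .$$
Since $n/k>k$ and $kg(\Gamma k)\to0$, we have $y\ge x/2+\ln2$ for large $k$. Using $1-e^{-x}\le2(1-e^{-x/2})$, we conclude that $1-Err_{MPE}\le e^{-x/2}$. ∎

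## Probe design and local diagnosis

Exact MPE inference is intractable in general, but two rounds of local computation already attain Theorem 6. A rough labeling followed by local tests is also the strategy of Hintze et al. (2025). Their first round uses order $n\ln n$ additional probes, which is too many at the present precision. Here both rounds use the same probes.

**Theorem 7.** *Under two-sided noise, for $0\le m\le n^{4/3}$ and $k=m/n$,*
$$\Phi(n,m)\le C\,\frac{n\,e^{-\Gamma k}}{\sqrt{1+k}} .$$
*The bound is attained by an explicit probe set and a diagnosis algorithm that uses $O(n+m)$ arithmetic operations. The algorithm misdiagnoses each node with probability at most $Cg(\Gamma k)$.*

**Proof.** For bounded $k$, output the most likely prior state of every node. This is correct with probability at least $2^{-n}$, which suffices. So let $k$ be large.

Choose $r\le\bar r$ with $r\beta_r=\Gamma$. Put $d=\lfloor r(k-4r^3)\rfloor$, and take a prime $Q$ with $d<Q\le2d$. For large $k$, this prime is odd and exceeds $r$.

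*One block.* The nodes of a block are the pairs $(\nu,z)$ with $\nu\in\{0,\dots,r-1\}$ and $z\in\mathbb F_Q^2$. For each $z\in\mathbb F_Q^2$ and $t\in\{1,\dots,d\}$, include the probe
$$\bigl\{(\nu,\ z+\nu\,(t,t^2)):\ 0\le\nu<r\bigr\}.$$
There are $rQ^2$ nodes and $dQ^2$ probes. Each node lies on $d$ probes, and two nodes share at most one probe.

Two distinct nodes $(\nu,z)$ and $(\nu',z')$ also share at most $2r$ companions. Indeed, a common companion with first coordinate $\nu''$ requires
$$A\,(t,t^2)-A'\,(t',t'^2)=z'-z=:(\delta_1,\delta_2),$$
where $A=\nu''-\nu$ and $A'=\nu''-\nu'$ are nonzero. Eliminating $t'$ gives
$$A(A'-A)\,t^2+2A\delta_1t-\delta_1^2-A'\delta_2=0 .$$
This polynomial vanishes identically only if the two nodes coincide. So each $\nu''$ allows at most two values of $t$.

*The algorithm.* Let $J\sim\mathrm{Bin}(r-1,p)$ and $\rho=\mathbb Ew_J-\mathbb Ew_{J+1}>0$.

1. Label a node healthy if the fraction of successes among its $d$ probes exceeds $(\mathbb Ew_J+\mathbb Ew_{J+1})/2$. Otherwise label it faulty.
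2. Run the local test at each node, with the labels of its companions in place of their true states.

*The first round.* Put $u=\lceil16\beta_r/\rho^2\rceil$, and let $S$ be any set of $u$ nodes in the block. For each $v\in S$, ignore the probes through $v$ that contain another node of $S$, or a common companion of $v$ and another node of $S$. At most $u(2r+1)$ probes are ignored for each $v$.

Each retained probe contains exactly one node of $S$, and the retained probes are disjoint outside $S$. Given $\mathbf X_S$, their outcomes are therefore independent. Those through $v$ have mean $\mathbb Ew_J$ or $\mathbb Ew_{J+1}$, according to the state of $v$.

If $v$ is mislabeled, the sum of its retained outcomes deviates from its mean, in a specified direction, by at least $\rho d/2-u(2r+1)\ge\rho d/4$. By Hoeffding's inequality, all of $S$ is mislabeled with probability at most $e^{-u\rho^2d/8}\le e^{-2d\beta_r}$. Consequently, a given node has $u$ or more mislabeled companions with probability at most
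$$(rd)^ue^{-2d\beta_r}\le g(d\beta_r).$$

*The second round.* Suppose node $i$ has fewer than $u$ mislabeled companions. Each lies on exactly one probe through $i$. So the computed log-likelihood ratio is within $2Lu$ of the true one, and an error requires one of the events in Lemma 1(b) with $y=O(1)$.

Given $X_i$, the $d$ pairs $(J_a,T_a)$ are independent, with total Chernoff information $d\beta_r\ge\Gamma k-C$. Adding the two sources of error, node $i$ is misdiagnosed with probability at most $Cg(d\beta_r)\le Cg(\Gamma k)$.

*The whole network.* We have $rQ^2\le4r^3k^2\le k^3\le n$. Cover the nodes by $\lceil n/(rQ^2)\rceil$ blocks, disjoint except that the last may overlap its predecessor. Diagnose each block from its own probes, and keep the first answer for a node in the overlap. The number of probes is at most
$$dn/r+dQ^2\le(k-4r^3)n+4r^3k^3\le m .$$

Treat the two overlapping blocks, if any, as one group, and every other block as a group of its own. There are at most $n/(rQ^2)$ groups, and they are independent. Each contains an error with probability at most $CrQ^2g(\Gamma k)$, which is below $1/2$ for large $k$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the diagnosis is correct with probability at least $\exp(-Cng(\Gamma k))$. Both rounds take $O(n+m)$ operations. ∎

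**Corollary 8.** *Assume two-sided noise.*

*(a) Let $0<\delta<1$ and $\lambda=\ln\dfrac{n}{-\ln(1-\delta)}$. For large $n$, uniformly over $1\le\lambda\le n^{1/4}$, the least $m$ with $Err^*(n,m)\le\delta$ is*
$$\frac n\Gamma\Bigl(\lambda-\frac12\ln\lambda\Bigr)+O(n).$$
*For fixed $\delta$, this is $(n/\Gamma)(\ln n-\frac12\ln\ln n)+O_\delta(n)$.*

*(b) For $m\le n^{4/3}$, the smallest expected fraction of misdiagnosed nodes, over all sets of at most $m$ probes and all estimators, is $\asymp e^{-\Gamma k}/\sqrt{1+k}$.*

**Proof.** The condition $Err^*\le\delta$ says that $\Phi\le ne^{-\lambda}$. We have $g(\lambda-\frac12\ln\lambda)\asymp e^{-\lambda}$ and $g(x+y)\le e^{-y}g(x)$. Part (a) now follows from Theorems 6 and 7.

In (b), the upper bound is part of Theorem 7. For the lower bound, no estimator of $X_i$ beats the local test. Lemma 1(a) and Lemma 2 with $W=\emptyset$ give $P(B_i)\ge cg(\Gamma\kappa_i)$. Average over $i$, using that $g$ is convex and decreasing. ∎

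## The effect of the noise model

Inequality (1) allows arbitrary conditional distributions. Our method gives a bound in that generality when no outcome is certain and the number of parents is bounded.

**Proposition 9.** *Fix $0<p\le1/2$, an integer $r\ge1$, and $\alpha_0,\alpha_1<1$ with $\alpha_0+\alpha_1>1$. Consider two-layer networks with independent nodes, priors in $[p,1-p]$, at most $m=kn$ binary probes, at most $r$ parents per probe, and $P(T_a=t\mid\mathbf x)\le\alpha_t$ for all $a,t,\mathbf x$. Let $\beta$ be the Chernoff information between Bernoulli$(1-\alpha_0)$ and Bernoulli$(\alpha_1)$. Every such network satisfies*
$$-\ln(1-Err_{MPE})\ge c\,n\,g(r\beta k).$$
*If $\alpha_0=\alpha_1$ and $m\le n^{4/3}$, some such network satisfies the reverse inequality with another constant.*

**Proof.** As before, we may take $k$ large. Let $d_i$ be the number of probes through $i$. Use only the local tests at nodes with $d_i\le rk+1$, and condition on the states of all other nodes. Regard every probe as short. The proof of Lemma 3 then applies with $r_0=r$ and $D=k^6$.

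Any two Bernoulli laws with parameters in $[1-\alpha_0,\alpha_1]$ are images of the two extreme laws under a common channel. So, given $\mathbf X_{-i}$, data processing yields $I=I_1\le\beta d_i$. As in the derivation of (11), $\mathbb E[\min(\xi_i,1/D)\mid\mathbf X_{-i}]$ is at least $cg(\beta d_i)$ if $I\ge k^{1/4}$, and at least $cg(k^{1/4})/D$ otherwise. Both are at least $c(rk+1-d_i)g(r\beta k)$. Summing, and using $\sum_id_i\le rkn$, proves the bound.

Now let $\alpha_0=\alpha_1=\alpha$, and use noisy parity probes:
$$P(T_a=1\mid\mathbf X)=\tfrac12+(\alpha-\tfrac12)\prod_{v\in a}(2X_v-1).$$
Take the blocks of Theorem 7 with $k-1$ in place of $k$, and add one single-node probe $T'_v$ for each node $v$. In the first round, label $v$ by the sign of
$$\sum_{a\ni v}(2T_a-1)\prod_{v'\in a\setminus\{v\}}(2T'_{v'}-1),$$
where the sum is over the probes of its block. Each term lies in $[-1,1]$ and has conditional mean $(2\alpha-1)^r(2X_v-1)$.

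The terms retained in the proof of Theorem 7 are again conditionally independent, so the first-round estimate holds with a suitable constant $u$. The second round uses only the block probes. By symmetry, their Chernoff information is $d\beta$ for every value of $\mathbf X_{-i}$. The rest of that proof is unchanged. ∎

We return to model (2). The noise is *one-sided* if exactly one of $l$ and $q+f$ is zero. This includes the zero-leak setting in the experiments of Rish, Brodie and Ma. Definition (3) still gives $0<\Gamma<\infty$. Likelihood ratios can now be infinite, and we obtain the exponent but not the polynomial factor.

**Proposition 10.** *Assume one-sided noise and let $\varepsilon>0$. If $k=m/n$ is sufficiently large in terms of $\varepsilon$ and the model parameters, and $m\le n^{4/3}$, then*
$$ne^{-(\Gamma+\varepsilon)k}\le\Phi(n,m)\le ne^{-(\Gamma-\varepsilon)k}.$$
*Hence any fixed error probability takes $(1+o(1))\,n\ln n/\Gamma$ probes.*

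**Proof.** For the upper bound, flip every outcome independently with a small probability $\zeta>0$. This produces the two-sided model with the same $q$, with leak $\zeta+(1-2\zeta)l$, and with $f$ replaced by $\zeta+(1-2\zeta)f$. By continuity at fixed $r$ and $s$ in (3), its exponent exceeds $\Gamma-\varepsilon/2$ when $\zeta$ is small. Apply Theorem 7.

For the lower bound, first take a $k$-tame set. The replacement argument in Lemma 2 did not use two-sidedness. It shows that $H(X_i\mid\mathbf X_{-i},\mathbf T)$ is at least the conditional entropy, and hence the Bayes error, of the experiment with independent counts $\tilde J_a$.

In that experiment, keep only the outcomes that are possible under both hypotheses. On these, each observation has a bounded log-likelihood ratio. Let $\psi(s)=\ln\sum P_0^{1-s}P_1^s$, with the sum over the kept outcomes, and let $s$ minimize $\psi$ on $[0,1]$. Then $\psi(s)\ge-\Gamma\kappa_i$. With $P_s\propto P_0^{1-s}P_1^s$ on the kept outcomes, the Bayes error is at least
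$$c\,e^{\psi(s)}\,\mathbb E_s\min(e^{-s\Lambda},e^{(1-s)\Lambda}).$$

The mean $\mu=\mathbb E_s\Lambda=\psi'(s)$ is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In each case the minimum above is at least $e^{-L'}$ when $|\Lambda-\mu|\le L'$. The law $P_s$ is a product and $\mathrm{Var}_s\Lambda\le Ck^4$, so by (6) this event has probability at least $ck^{-2}$. Thus
$$H(X_i\mid\mathbf X_{-i},\mathbf T)\ge ck^{-2}e^{-\Gamma\kappa_i}.$$

At least $n/(k+1)$ nodes have $\kappa_i\le k+1$. For these, Fano's inequality gives $P(B_i)\ge e^{-(\Gamma+o(1))k}$ as $k\to\infty$. One application of (5) to the states and the noise variables gives
$$1-Err_{MPE}\le\exp\Bigl(-k^{-6}\sum_iP(B_i)\Bigr)\le\exp\bigl(-ne^{-(\Gamma+o(1))k}\bigr).$$
Lemma 5 does not use two-sidedness either. The argument of Theorem 6 therefore extends this bound to all probe sets. ∎

## Discussion and conclusions

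Inequality (1) bounds $\Phi/n$ from below by a linear function of $k$, which eventually turns negative. For noisy-AND probes with two-sided noise and $m\le n^{4/3}$, the true order is $e^{-\Gamma k}/\sqrt{1+k}$. This one expression covers exponentially small success probabilities at constant rate, the transition near $k=\ln n/\Gamma$, and the small error probabilities beyond it.

The closest earlier work is that of Hintze et al. (2025). For $q=0$ and $\bar r=\infty$, formula (3) becomes
$$\Gamma=\max_r\,-r\ln\bigl(1-(1-p)^{r-1}(1-e^{-\beta_1})\bigr),$$
and $n\ln n/\Gamma$ is their non-adaptive threshold. Corollary 8(a) adds the second-order term in their model and extends both terms to link noise. They also ask how many tests approximate recovery needs. Corollary 8(b) gives the order of the optimal per-node error, which determines that number up to $O(n)$.

Link noise is called *dilution* in group testing, where it has mostly been studied for rare faults (Atia & Saligrama 2012; Arpino, Grometto, & Bandeira 2021). For rare faults and a binary noise channel, sharp thresholds for standard random designs are due to Chen and Scarlett (2024) and Coja-Oghlan et al. (2024).

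Several of our tools come from earlier work. Local tests with all other states known, and their use after a rough first labeling, appear in community detection (Abbe & Sandon 2015) and in Hintze et al. (2025). Averaging a local bound over the nodes follows Aldridge (2019). Removing long tests and high-degree nodes is standard (Coja-Oghlan et al. 2021; Bay, Price, & Scarlett 2022), and Lemma 5 is an adaptive version with an exponentially small failure probability. The monotonicity of entropy increments in Lemma 2 is known in coding theory for degraded symmetric channels (Kumar et al. 2014). Here it replaces the FKG inequality used by Aldridge and by Hintze et al. The parabola in Theorem 7 is the classical Sidon-set device of Erdős and Turán (1941). First-order thresholds for randomly sampled parity measurements, related to Proposition 9, are given by Ahn, Lee and Suh (2019).

Some questions remain open. We have not identified the constant factor in $\Phi$, so at small $k$ the explicit bound (1) may be numerically stronger. Our constants are not uniform as the priors or noise levels approach the ends of their ranges. For one-sided noise, the polynomial factor is undetermined. Finally, Theorem 6 holds under any routing restrictions, whereas Theorem 7 needs its node sets to be available as probes. It would be useful to know which network topologies allow the bound to be attained.
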